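# Number of sparse matrices over $GF(q)$ with a given kernel size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the $M\times N$ matrices over $GF(q)$ that have prescribed row and column weights and rank at most $r$. Let $\Lambda$ be the number of non-zero entries, and let $q$ and the weights be $\Lambda^{o(1)}$. The count is zero below an explicit value of $r$. Beyond a negligible window above that value it is $\Lambda^{\Lambda-J(r)+o(\Lambda)}$, where $J$ is explicit, piecewise linear and independent of the field. For fixed $q$, constant column and row weights $2\le C\le K$, and fixed rank density $r/N\in(1/K,C/K]$, this equals $N^{M+(K-1)r+o(N)}$. If moreover $C<K$, we find the count up to a factor $e^{o(N)}$, and prove that almost all of these matrices owe all but $o(N)$ of their rank deficiency to proportional rows.

## I. Introduction

A low-density parity-check code is the kernel of a sparse matrix, and its rate exceeds the design rate exactly when some checks are redundant. Redundancy can be useful: locally testable codes, for instance, require it [1]. It is therefore natural to ask how many sparse matrices have a large amount of it, and what they look like.

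Alamino and Saad [2] studied two quantities attached to a connectivity profile: the typical dimension of the kernel and the total number of matrices. They observed that the logarithm of the second grows as $N\ln N$. Here we ask how that number is distributed over the possible values of the first. How many matrices of a given profile have a kernel of at least a given dimension?

The typical rank is now known rigorously [3], as is a criterion for full rank [4]. Deviations of exponentially small probability have been studied by the non-rigorous cavity method [5]. Bounds on the probability of a large corank are available for dense matrices with independent entries [6,7] and for dense regular digraphs [8].

The closest counting result that we know is due to Golovnev, Regev and Weinstein [9], who describe a sparse matrix of low rank by a row basis and a column basis. For row weight $K$ and column weight $C$, this records up to $(K+C)r$ positions. When $r$ is close to $M$, that is more than the matrix contains.

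We obtain the exact coefficient on the scale $\Lambda\ln\Lambda$, for all profiles and fields with weights and order $\Lambda^{o(1)}$ (Theorem 1). For regular matrices with fixed $q$ and $2\le C<K$, we also obtain the term of order $N$ and identify the typical source of the extra kernel (Theorem 2).

The proofs use random pinning of coordinates, which comes from information theory [10] and was applied to the rank in [3]. We combine it with a count by disjoint events, in the spirit of Karger's count of small cuts [11]. A related bound on the number of light codewords, after deleting a few coordinates, appears in [12].

Section II fixes the notation, and section III explains how a large kernel shortens the description of a matrix. General profiles are counted in section IV and regular ones, more precisely, in section V. Section VI discusses the results. The longer proofs are in the appendices.

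## II. Key Concepts

### A. Connectivity Profiles

The *weight* of a vector is its number of non-zero entries. A *profile* prescribes the row weights $K_1,\dots,K_M$ and the column weights $C_1,\dots,C_N$. Zero rows and columns play no role, so all weights are taken to be positive. We write $\Delta$ for the largest weight and
$$\Lambda=\sum_iK_i=\sum_jC_j .$$
We assume that $\Lambda\ge3$ and that some matrix has the profile.

Let $N_A$ be the number of matrices with the profile. Let $N_A(r)$ count those with $\operatorname{rk}A\le r$, that is, with kernel dimension at least $N-r$. A profile is *regular* if all $K_i=K$ and all $C_j=C$.

### B. Components and Pinning

Let $R$ be a subspace of $GF(q)^V$. For $S\subseteq V$, let $R[S]$ consist of the vectors of $R$ supported in $S$. The vector $w|_S$ agrees with $w$ on $S$ and is zero elsewhere.

A subset $S'\subseteq S$ is a *separator* of $S$ if $w|_{S'}\in R$ for every $w\in R[S]$. Separators are closed under intersection and under complement in $S$, so the minimal non-empty ones partition $S$. These are the *components* of $S$, as in matroid theory. A set is *connected* if it has exactly one component.

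Two facts follow directly from the definition. A separator of a separator of $S$ is a separator of $S$. A separator of $S$ is also a separator of any subset of $S$ that contains it. Hence the components are exactly the connected separators.

Fix a positive integer $T$, and let $X\subseteq V$ contain each coordinate independently with probability $T^{-2}$. We call $S$ *stable* if it is a separator of $S\cup X$ with probability at least $1/2$. By the same two facts, the components of a stable set are stable. A vector is called connected or stable when its support is.

To *pin* a set $P\subseteq V$ is to replace $R$ by the space $R_P$ spanned by $R$ and the unit vectors indexed by $P$.

## III. Mapping Matrices into Short Descriptions

We use three lemmas, proved in appendix A. The first says that stable connected sets are scarce. The second says that a little pinning makes most of a given family stable.

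**Lemma 1.** *For any subspace, each coordinate lies in at most $2T^{2(d-1)}$ stable connected sets of size $d$.*

**Lemma 2.** *Let $R\subseteq GF(q)^V$ be a subspace, with $|V|\le\Lambda$. Let the sets $S_i\subseteq V$ have sizes at most $\Delta$ and total size at most $\Lambda$. Then some $P\subseteq V$ satisfies*
$$|P|+\sum_{i:\ S_i\text{ not stable for }R_P}|S_i|\le\frac{3\Delta\Lambda}{T}.$$

**Lemma 3.** *Consider a finite family of non-zero vectors $a$, of weights $d_a$, with coordinate $j$ in at most $C_j$ of the supports. The family contains a basis $I$ of its span such that, for every non-negative non-increasing function $\varphi$,*
$$\sum_{a\in I}\varphi(d_a)\ge\sum_a\ \sum_{j\in\operatorname{supp}a}\frac{\varphi(d_a)}{d_aC_j}.$$

Let $R$ be the row space of a matrix $A$, and let $P$ be given by Lemma 2 for the supports of the rows. Components and stability now refer to $R_P$. To *cut* a row is to replace it by its restrictions to the components of its support. After some or all rows have been cut, we call the resulting vectors, including any uncut rows, *pieces*.

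The pieces lie in $R_P$, and their span contains $R$. Any basis $I$ chosen among them therefore satisfies
$$|I|\le\operatorname{rk}A+|P|,\tag{1}$$
and $I$ and $P$ together determine $R_P$.

Once $R_P$ is known, Lemma 1 identifies the support of a stable connected piece $a\notin I$ from just one of its columns and an index of at most $2T^{2(d_a-1)}$. Such a piece thus *saves* $d_a-1$ column positions in a description of $A$.

## IV. Number of Matrices with a Given Kernel

List the row weights in increasing order, writing each $K_i$ exactly $K_i$ times, to obtain $k_1\le\dots\le k_\Lambda$. List the column weights likewise, but in decreasing order, to obtain $c_1\ge\dots\ge c_\Lambda$. Put
$$\alpha_\ell=\max(k_\ell,c_\ell),\qquad r_-=\sum_\ell\frac1{k_\ell c_\ell},\qquad r_+=\sum_\ell\frac1{\alpha_\ell}.$$
For $r\ge r_-$ define
$$J(r)=\min\left\{\sum_\ell t_\ell\Big(1-\frac1{k_\ell}\Big)\Big(1-\frac1{c_\ell}\Big)\ :\ t\in[0,1]^\Lambda,\ \ \sum_\ell\Big[\frac{t_\ell}{k_\ell c_\ell}+\frac{1-t_\ell}{\alpha_\ell}\Big]\le r\right\}.\tag{2}$$

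This minimum is found greedily. It is zero for $r\ge r_+$. Below $r_+$, index $\ell$ can lower the constrained sum by up to $1/\alpha_\ell-1/(k_\ell c_\ell)$, at a price of $\alpha_\ell-1$ per unit, and the cheapest indices are used first. Thus $J$ is convex and piecewise linear, with integer slopes between $-(\Delta-1)$ and $0$.

**Theorem 1.** *For every profile and every $q$, we have $N_A(r)=0$ if $r<r_-$. If $r\ge r_-+4\Delta^3$, then*
$$\ln N_A(r)=[\Lambda-J(r)]\ln\Lambda+O\big(\Lambda\ln(q\Delta\ln\Lambda)\big),\tag{3}$$
*with an absolute implied constant. The error is $o(\Lambda\ln\Lambda)$ when $q\Delta=\Lambda^{o(1)}$.*

For the first assertion, apply Lemma 3 to the rows with $\varphi=1$. This gives $\operatorname{rk}A\ge\sum_{A_{ij}\ne0}1/(K_iC_j)$, which is at least $r_-$ by the rearrangement inequality. The lower bound in (3) is a construction, given in appendix C.

For the upper bound, define for $\theta\ge0$
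$$g_\theta(k,c)=\min\Big\{\frac\theta k,\ \frac\theta c,\ \frac{\theta+(k-1)(c-1)}{kc}\Big\},\qquad G(\theta)=\sum_\ell g_\theta(k_\ell,c_\ell).$$
Minimizing over each $t_\ell$ separately gives $\min_{r\ge r_-}[J(r)+\theta r]=G(\theta)$. By convexity, every $r\ge r_-$ therefore has a $\theta\in[0,\Delta-1]$ with
$$J(r)=G(\theta)-\theta r.\tag{4}$$
The next inequality, proved in appendix B, holds however the rows happen to break up.

**Lemma 4.** *For any matrix with the given profile and any cutting of its rows, the pieces contain a basis $I$ such that, for all $\theta\ge0$,*
$$\sum_{a\notin I}(d_a-1)+\theta|I|\ge G(\theta).$$

*Proof of the upper bound, for all $r\ge r_-$.* Take $T=\lceil\Delta^2\ln\Lambda\rceil$. Given $A$ of rank at most $r$, pin as in section III, cut every row, and take $I$ from Lemma 4. Call a piece *explicit* if it belongs to $I$ or comes from an unstable row.

List the $\Lambda$ entries row by row, piece by piece within a row, and by increasing column within a piece. Record:

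1. the values of the entries, in at most $q^\Lambda$ ways;
2. the set $P$, the places where pieces begin, and which pieces are explicit, in at most $8^\Lambda$ ways;
3. all columns of each explicit piece, and the first column of each other piece;
4. the index from Lemma 1 of each non-explicit piece, in at most $(2T^2)^\Lambda$ ways.

By section III these data determine $A$. By (1), (4) and Lemmas 2 and 4, item 3 lists at most $\Lambda-J(r)+3\Delta^2\Lambda/T$ columns. Since $N\le\Lambda$,
$$N_A(r)\le(16e^3qT^2)^\Lambda\,\Lambda^{\Lambda-J(r)}.\qquad\square$$

We illustrate the theorem in three cases, with $q$ and the weights fixed.

**Regular matrices.** For $2\le C\le K$ we have $r_-=N/K$ and $r_+=M$, and $J(r)=(K-1)(M-r)$ between them. Hence
$$N_A(r)=N^{M+(K-1)r+o(N)},\qquad N/K+4K^3\le r\le M.\tag{5}$$
To this accuracy, each redundant check divides the number of matrices by $N^{K-1}$. The case $C>K$ follows by transposition.

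**Two row weights.** Let all columns have weight 3, and take $N/2$ rows of weight 3 and $N/4$ rows of weight 6. Then $r_+=3N/4$ and $r_-=N/4$. The first $N/3$ extra kernel dimensions cost a factor $N^{2}$ each, and the remaining $N/6$ cost $N^{5}$ each.

**Many replicas.** Let $\Omega$ be the kernel size of a uniformly random matrix with the profile, and let $q^n=\Lambda^\theta$ with $\theta>0$ fixed. Up to a factor $N+1$, the moment $\langle\Omega^n\rangle$ equals $\max_r\Lambda^{\theta(N-r)}N_A(r)/N_A$. Therefore
$$\ln\langle\Omega^n\rangle=[\theta N-G(\theta)+o(\Lambda)]\ln\Lambda .$$
For regular matrices with $2\le C\le K$, the paramagnetic value $q^{n(N-M)}$ of [2] is correct to this order until $q^n\approx N^{K-1}$. There a first-order transition occurs, to matrices of asymptotically minimal rank.

## V. Typical Matrices with a Large Kernel

Now fix a regular profile with $2\le C<K$, and let $\lambda=M/N=C/K$. Group the rows of $A$ into *classes* of mutually proportional rows, and let $p(A)$ be the number of classes. The difference
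$$\kappa(A)=p(A)-\operatorname{rk}A$$
counts the dependencies that proportional rows do not explain.

A column has *type* $\nu=(\nu_1,\dots,\nu_C)$ if it meets $\nu_b$ classes of size $b$, so that $\sum_bb\nu_b=C$. For a probability vector $x=(x_\nu)$ on the types, put $\mu_b=K^{-1}\sum_\nu\nu_bx_\nu$ and
$$F(x)=\lambda\ln\frac\lambda e+\sum_{b=1}^C\mu_b\Big[(K-1)\ln\frac{\mu_b}e+\ln\frac{K^K}{K!\,b!}\Big]-\sum_\nu x_\nu\ln\Big(x_\nu\prod_b\nu_b!\Big),$$
with $0\ln0=0$. For $1/K\le\rho\le\lambda$ let
$$f(\rho)=\max\Big\{F(x):\sum_b\mu_b=\rho\Big\},$$
and define
$$\Psi(r)=[M+(K-1)r]\ln[(q-1)N]+Nf(r/N).$$

**Theorem 2.** *Fix $2\le C<K$. There is $\varepsilon>0$ with the following property. Fix $q$ and $\rho\in(1/K,C/K]$, put $r=\lfloor\rho N\rfloor$, and let $N\to\infty$ with $K\mid CN$. Then*
$$\ln N_A(r)=\Psi(r)+O(N^{1-\varepsilon}\ln N).\tag{6}$$
*Moreover, for large $N$, all but a fraction $\exp(-N^{1-\varepsilon})$ of the matrices counted by $N_A(r)$ satisfy*
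$$r-N^{1-\varepsilon}\le p(A)\le\operatorname{rk}A+N^{1-\varepsilon}.\tag{7}$$

The field enters the main term only through the factor $(q-1)^{M+(K-1)r}$. At $r=M$ this becomes the factor $(q-1)^\Lambda$ of [2].

The proof uses a configuration model for the classes. A *frame* consists of:

- a partition of the rows into $p$ classes, with $p_b$ classes of size $b\le C$;
- a non-zero multiplier for each row other than the first of its class;
- $K$ labelled *slots* for each class, each carrying a non-zero value;
- a type $\nu(j)$ for each column $j$, with $\sum_j\nu_b(j)=Kp_b$ for every $b$.

Column $j$ has $\nu_b(j)$ labelled *sockets* of size $b$. A *wiring* matches, for every $b$, the slots of the classes of size $b$ bijectively with the sockets of size $b$.

If no class has two slots wired to the same column, the wiring defines a $p\times N$ matrix $B$, with row weights $K$ and column weights at most $C$. The wiring is *proper* if, in addition, no two rows of $B$ are proportional. The multipliers then expand $B$ to a regular matrix $A$ with exactly the chosen classes.

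Every $A$ arises from exactly $K!^p\prod_{j,b}\nu_b(j)!$ pairs of a frame and a proper wiring. For type frequencies $x$ we have $p_b=N\mu_b$. The number of all pairs of a frame and a wiring, divided by this multiplicity, is
$$W(x)=\frac{M!\,(q-1)^{M+(K-1)p}}{\prod_bb!^{p_b}\,p_b!}\cdot\frac{N!}{\prod_\nu(Nx_\nu)!}\cdot\frac{\prod_b(Kp_b)!}{K!^p\prod_{\nu,b}(\nu_b!)^{Nx_\nu}}.$$
Stirling's formula gives, uniformly in $x$,
$$\ln W(x)=[M+(K-1)p]\ln[(q-1)N]+NF(x)+O(\ln N).\tag{8}$$

The main step is that unexplained dependencies cost strictly more than proportional rows do.

**Proposition 5.** *Fix $2\le C<K$. There is $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$ and all large $N$, the following holds for every frame and every $\kappa\ge N^{1-\varepsilon}$. The fraction of wirings that are proper and have $p-\operatorname{rk}B=\kappa$ is at most $N^{-(K-1+\gamma)\kappa}$.*

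This is proved in appendix D, and Theorem 2 is deduced from it in appendix E.

## VI. Conclusions

When $q\Delta=\Lambda^{o(1)}$, the cost of a large kernel on the scale $\Lambda\ln\Lambda$ depends only on the profile. It is computed by pairing heavy rows with light columns and using the cheapest dependencies first. For regular matrices with $2\le C<K$, conditioning on an extensive excess kernel typically just repeats checks, up to scalars. Extensive redundancy of any other kind is superexponentially rare even within this conditioned ensemble.

The proofs use the finiteness of the field only to count the values of entries and multipliers. Both theorems therefore hold over any field if the non-zero entries are restricted to a finite multiplicative subgroup, with $q-1$ replaced by its order. In particular, a uniformly random $N\times N$ zero-one matrix with fixed row and column sums $K\ge2$ satisfies, over the reals or any other field,
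$$\Pr(\dim\ker A\ge\delta N)=N^{-(K-1)\delta N+o(N)},\qquad 0<\delta<1-1/K\ \text{ fixed}.$$

Three cases are not settled here. Theorem 2 excludes square matrices, where proportional rows and proportional columns compete. For $r\ge r_+$, Theorem 1 says only that the cost vanishes on the scale $\Lambda\ln\Lambda$. Finally, its error term is too large for profiles whose maximal weight is a power of $N$, such as the Zipf profiles of [2].

## Appendix A: Proof of Lemmas 1–3

*Lemma 1.* Fix a coordinate $v$. For a stable connected set $S\ni v$ of size $d$, consider the event that $S\setminus\{v\}\subseteq X$ and that $S$ is a separator of $S\cup X$. The second condition depends only on $X\setminus S$, so the event has probability at least $T^{-2(d-1)}/2$. When it occurs, $S$ is the component of $X\cup\{v\}$ containing $v$. The events for different sets $S$ are therefore disjoint. $\square$

*Lemma 2.* Let $X_1,X_2,\dots$ be independent copies of $X$. Put $P_t=X_1\cup\dots\cup X_t$ and $R_t=R_{P_t}$. For a fixed set $S$, the dimension of $R_t[S]$ is non-decreasing in $t$ and at most $|S|$.

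Suppose that $S$ is not stable for $R_t$. Then, with conditional probability more than $1/2$, some $w\in R_t[S\cup X_{t+1}]$ has $w|_S\notin R_t$. Since $w|_S\in R_{t+1}$, the dimension then increases. Hence
$$\sum_{t=0}^{T-1}\Pr(S\text{ is not stable for }R_t)\le2|S|.$$
Choose $t$ uniformly from $\{0,\dots,T-1\}$ and take $P=P_t$. The quantity in the lemma has expectation at most $|V|/T+2\sum_i|S_i|^2/T\le3\Delta\Lambda/T$. $\square$

*Lemma 3.* Scan the vectors in order of increasing weight, keeping each one that is independent of those before it. For each coordinate $j$ that occurs, the first vector $a(j)$ containing it is kept. A vector $a$ is first for at most $d_a$ coordinates, so
$$\sum_{a\in I}\varphi(d_a)\ge\sum_j\frac{\varphi(d_{a(j)})}{d_{a(j)}}.$$
Since $\varphi(d)/d$ is non-increasing, the $j$-th term is at least $C_j^{-1}\sum_{a:\,j\in\operatorname{supp}a}\varphi(d_a)/d_a$. $\square$

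## Appendix B: Proof of Lemma 4

Take $I$ from Lemma 3, and let $\varphi(d)=(\theta+1-d)_+$. A piece in $I$ contributes $\theta$ to the left side. Any other piece contributes $d_a-1\ge\theta-\varphi(d_a)$. The left side is therefore at least
$$\sum_a[\theta-\varphi(d_a)]+\sum_{a\in I}\varphi(d_a)\ \ge\ \sum_a\sum_{j\in\operatorname{supp}a}\frac{\theta-(1-1/C_j)\varphi(d_a)}{d_a}.$$

The last sum has one term for each non-zero entry $A_{ij}$. With $x=1/d_a\in[1/K_i,1]$ and $y=1/C_j$, that term is
$$\theta x-(1-y)\big((\theta+1)x-1\big)_+ .$$
This is concave in $x$. At $x=1$ it equals $\theta y$, and at $x=1/K_i$ it equals $\min\{\theta x,\ \theta xy+(1-x)(1-y)\}$. The term is thus at least $g_\theta(K_i,C_j)$.

Now write $x=1/k$, $y=1/c$ and $x_0=1/(\theta+1)$. Checking separately the cases $\min(x,y)\le x_0$ and $\min(x,y)\ge x_0$ gives
$$g_\theta(k,c)=\theta\int_0^{x_0}\mathbf 1_{\{x>t\}}\mathbf 1_{\{y>t\}}\,dt+(\theta+1)(x-x_0)_+(y-x_0)_+ .$$
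This is a positive mixture of products of non-decreasing functions of $x$ and of $y$. By the rearrangement inequality, the sum of $g_\theta(K_i,C_j)$ over the entries is at least its value for oppositely ordered weights, which is $G(\theta)$. $\square$

## Appendix C: Construction of Matrices of Low Rank

Consider a $c\times k$ array of $z\times z$ permutation matrices. It has $cz$ rows of weight $k$ and $kz$ columns of weight $c$. We use two kinds of array.

- In a *free* array the blocks are arbitrary. There are $(z!)^{kc}$ such arrays, each of rank at most $\min(k,c)\,z$.
- In a *tied* array, block $(i,j)$ is a product $\sigma_i\tau_j$ of permutation matrices, with $\sigma_1$ the identity. There are $(z!)^{k+c-1}$ such arrays, each of rank $z$.

Let $t$ attain the minimum in (2) at $r-4\Delta^3$. The sequence $(k_\ell,c_\ell)$ takes fewer than $2\Delta$ values. For each value $(k,c)$, reserve rows and columns for a tied array with $z=\lfloor\sum t_\ell/(kc)\rfloor$ and a free array with $z=\lfloor\sum(1-t_\ell)/(kc)\rfloor$. The sums run over the indices with that value. By the definition of the two lists, all these reservations can be made disjointly.

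The remaining rows and the remaining columns have the same total weight $\Lambda'\le4\Delta^3$. If $\Lambda'<\Delta^2$, decrease the numbers $z$ one unit at a time, until $\Lambda'\ge\Delta^2$ or all of them vanish. We still have $\Lambda'\le4\Delta^3$.

The remaining profile is realized by a zero-one matrix. If all $z$ vanish, this holds by assumption. Otherwise we use the Gale–Ryser theorem [13]: such a matrix exists if, for every $s$, the $s$ largest row weights sum to at most $\sum_j\min(C_j,s)$. For $s\le\Delta$ the latter sum is at least $s\Lambda'/\Delta\ge s\Delta$, and for $s>\Delta$ it equals $\Lambda'$.

Fix one such matrix. Its direct sum with the arrays has the required profile and rank at most $(r-4\Delta^3)+\Lambda'\le r$. Put $h=kc$ for a free array and $h=k+c-1$ for a tied one. Summing over the arrays with $z>0$,
$$\ln N_A(r)\ge\sum hz\ln\frac ze=\Big(\sum hz\Big)\ln\Lambda-\sum hz\ln\frac{e\Lambda}z .$$
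The bound on the slopes of $J$ gives
$$\sum hz\ge\Lambda-\Lambda'-J(r-4\Delta^3)\ge\Lambda-J(r)-4\Delta^4 .$$
There are at most $4\Delta$ numbers $y=kcz/\Lambda$, and they sum to at most 1. Therefore
$$\sum hz\ln\frac{e\Lambda}z\le\Lambda\sum y\ln\frac{e\Delta^2}y=O(\Lambda\ln2\Delta).$$

If $\Delta^5\le\Lambda$, then $\Delta^4\ln\Lambda=O(\Lambda)$, and the lower bound in (3) follows. Otherwise $\Lambda\ln\Lambda=O(\Lambda\ln\Delta)$, and it already follows from $N_A(r)\ge1$. $\square$

## Appendix D: Proof of Proposition 5

Implied constants in this appendix depend only on $K$. Take $T=\lceil N^{2\varepsilon}\rceil$, so that the bound in Lemma 2 is $O(N^{1-2\varepsilon})=o(\kappa)$.

### 1. Reduction to saving entries

We show that each wiring in question can be recovered after omitting the sockets of some $m\ge(K-1+2\gamma)\kappa$ slots. The decoder knows the frame, the set of omitted slots, the sockets of all other slots, and a message of $O(\varepsilon m\ln N)$ bits.

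Since $m\ge N^{1-\varepsilon}$, such a message can contain:

- a bounded number of sets of $O(m)$ rows, columns or slots, with $O(1)$ further bits for each member;
- $O(m)$ indices from Lemma 1.

This suffices. If $m_b$ of the omitted slots have size $b$, the number of partial wirings is a fraction $1/\prod_bm_b!\le C^m/m!$ of the number of wirings. The fraction we must bound is therefore at most
$$\sum_{m\ge(K-1+2\gamma)\kappa}\binom\Lambda m\frac{C^m}{m!}N^{O(\varepsilon)m}\le\sum_{m\ge(K-1+2\gamma)\kappa}N^{-(1-O(\varepsilon))m}\le N^{-(K-1+\gamma)\kappa}$$
for small $\varepsilon$ and large $N$.

To compute savings, give each piece $a$ the *deficit* $u_a=K-d_a\ge0$. Suppose that the pieces have $E$ entries and total deficit $u$, and that a basis $I$ has total deficit $u(I)$. There are $(E+u)/K$ pieces, whence
$$\sum_{a\notin I}(d_a-1)=(K-1)\Big(\frac EK-|I|\Big)+u(I)-\frac uK .\tag{9}$$

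By Lemma 3 with $\varphi(d)=(K-d)_+$, any family of pieces has an independent subfamily carrying at least $1/C$ of its deficit. A row cut into two or more pieces has total deficit at least $K$. So if a family contains the pieces of $s$ such rows, that subfamily $I'$ satisfies
$$u(I')-\frac{u(\text{family})}K\ge\Big(\frac1C-\frac1K\Big)Ks\ge\frac sK .\tag{10}$$

### 2. A separated set of columns

Let $U\subseteq GF(q)^p$ be the column space of $B$. It has codimension $\kappa$. Apply Lemma 2 to $U$ and the column supports, obtaining a set $P'$ of rows.

At least $\kappa-|P'|$ rows have unit vectors outside $U_{P'}$. Every column meeting such a row has a component of size at least two with respect to $U_{P'}$. These rows meet at least $(K/C)(\kappa-|P'|)$ columns, of which at least $\kappa/2$ are stable.

Consider the bipartite graph joining row $i$ to column $j$ when $B_{ij}\ne0$, and let $L=3K^2$. The degrees are bounded. Among the stable columns just found, we can therefore choose at least $2\beta\kappa$ whose balls of radius $2L$ are disjoint, where $\beta>0$ depends only on $K$. Either at least $\beta\kappa$ of these balls contain a cycle, or at least $\beta\kappa$ are trees.

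### 3. Many balls contain a cycle

Choose a shortest cycle in each such ball. Its length is at most $4L$, and we claim that its rows are independent. For length four, this holds because no two rows are proportional. For greater length, each row of the cycle has a third column, as $K\ge3$. That column lies in the ball, and it meets no other row of the cycle, since otherwise there would be a shorter cycle. This proves the claim.

Rows from different balls have disjoint supports, so all the chosen rows together are independent. Pin the row space as in section III, and let $s$ be the number of disconnected rows.

Suppose first that $s\le\beta\kappa/(2K)$. Cut nothing, and extend the rows of the cycles to a row basis $I$. Omit one slot on each cycle. The decoder recovers it first, from $O(1)$ bits describing the walk around the rest of the cycle. Of the $\kappa$ rows outside $I$, all but $s+o(\kappa)$ are stable and connected, and each of these saves $K-1$ slots. Hence
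$$m\ge\beta\kappa+(K-1)(\kappa-s)-o(\kappa)\ge\big(K-1+\beta/2-o(1)\big)\kappa .$$

Suppose instead that $s>\beta\kappa/(2K)$. Cut all disconnected rows, and take $I$ from Lemma 3. Now $E=Kp$, so (1), (9) and (10) give
$$m\ge(K-1)\kappa+\frac sK-o(\kappa)\ge\Big(K-1+\frac\beta{2K^2}-o(1)\Big)\kappa .$$
Here $s=O(m)$, so the message can specify the cut rows and the division of their slots into pieces.

In both situations the message also contains $P$. For each incomplete piece, it contains the index from Lemma 1 and $O(1)$ bits assigning the slots to sockets of the recovered columns.

### 4. Many balls are trees

Let $Q$ be the set of centres of the balls that are trees, so $|Q|\ge\beta\kappa$. Delete these columns to obtain $B^\circ$, and put $\delta=\operatorname{rk}B-\operatorname{rk}B^\circ$. The message specifies $Q$ and the set of slots wired to it. We recover first $B^\circ$ and then the deleted columns.

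Pin the row space of $B^\circ$ as in section III. Call a row *short* if it lost an entry; it then has weight $K-1$. Mark every row that is short or disconnected. Join two marked rows when they share a column of $B$, and call the connected parts of the resulting graph *clusters*. Different clusters have disjoint supports.

A cluster is *small* if it contains a short row and has at most $L$ rows. It then lies in one of the tree balls. Order its rows by distance from the centre. Each has a column outside $Q$ that occurs in no earlier row, so they are independent in $B^\circ$.

Leave the rows of small clusters whole, and cut all other disconnected rows. Let $s$ be the number of rows cut. Take all rows of the small clusters, and from each other cluster take an independent family of pieces satisfying (10). The union is independent, and we extend it to a basis $I$ of the pieces. Every piece outside $I$ is connected.

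In (9), $E$ is $Kp$ minus the number of short rows, and unmarked rows have no deficit. So (9) equals $(K-1)(p-|I|)$ plus, for each cluster, the term
$$u(I\cap\text{cluster})-\frac{u(\text{cluster})}K-\frac{K-1}K\,h,$$
where $h$ is its number of short rows. For a small cluster both deficits equal $h$, and the term vanishes. For any other cluster, with $s'$ cut rows, the term is at least $s'/K-h$ by (10).

If such a cluster meets $t\ge1$ columns of $Q$, it has more than $L$ rows. By connectedness, at least $L$ of them lie in each of $t$ disjoint balls. Since $h\le tC$, it follows that
$$s'\ge t(L-C)\ge2Kh .$$
The inequality $s'\ge2Kh$ also holds when $h=0$. Each such term is therefore at least $s'/(2K)$. By (1) and section III, we can recover $B^\circ$ while saving at least
$$(K-1)(\kappa+\delta)+\frac s{2K}-o(\kappa)$$
slots.

Next choose $\delta$ columns of $Q$ which, together with the columns of $B^\circ$, span $U$. Omit none of their entries. With $P'$ in the message, the decoder now knows $U_{P'}$.

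Each other column of $Q$ has a stable component of size at least two with respect to $U_{P'}$. Omit one entry of that component. Another of its entries and an index from Lemma 1 identify the component, and $O(1)$ bits then identify the missing slot. This saves $|Q|-\delta$ further slots. Altogether
$$m\ge(K-1)\kappa+|Q|+\frac s{2K}-o(\kappa)\ge\big(K-1+\beta-o(1)\big)\kappa .$$
In particular $s+|Q|=O(m)$, so the message has the allowed length.

In every case $m\ge(K-1+2\gamma)\kappa$ for large $N$, with $\gamma=\beta/(6K^2)$. $\square$

## Appendix E: Proof of Theorem 2

The function $F$ is a linear combination of a constant, linear functions, and terms $y\ln y$ with $y\ge0$ linear in $x$. It therefore has modulus of continuity $O(\delta\ln(e/\delta))$.

The same holds for $f$. Indeed, within its range, $\sum_b\mu_b$ can be lowered by $\delta$ by moving mass at most $K\delta$ to the type with $\nu_C=1$. It can be raised in the same way using the type with $\nu_1=C$.

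Fix a small $\varepsilon<1/2$ and put $n_0=N^{1-\varepsilon}$. For large $N$ we obtain
$$\Psi(p)\le\Psi(r)+(K-1)(p-r)\ln N+O\big(\varepsilon\max(|p-r|,n_0)\ln N\big),\tag{11}$$
with an implied constant depending only on $K$.

*Upper bound.* There are $N^{O(1)}$ possible pairs $(x,\kappa)$, and (8) gives $\ln W(x)\le\Psi(p)+O(\ln N)$. A matrix of rank at most $r$ has $p\le r+\kappa$. We cover these matrices by three groups.

1. Suppose $\kappa\ge n_0$. Then (11) gives $\Psi(p)\le\Psi(r)+(K-1+O(\varepsilon))\kappa\ln N$. By Proposition 5, for small $\varepsilon$ this group has at most $\exp[\Psi(r)-(\gamma/2)n_0\ln N]$ members.
2. Suppose $p\le r-n_0$. By (11) and $K\ge3$, this group has at most $\exp[\Psi(r)-n_0\ln N]$ members.
3. Every other matrix satisfies (7) and has $|p-r|\le n_0$. By (11), there are at most $\exp[\Psi(r)+O(n_0\ln N)]$ of them.

*Lower bound.* Start with a maximizer for $f(r/N)$. Mix in mass $2N^{-1/2}$ on every type, and a sufficiently large constant multiple of $N^{-1/2}$ on the type with $\nu_C=1$. Round each $Nx_\nu$ to a multiple of $K$, except for the type with $\nu_1=C$, which takes the remaining columns.

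Since $K\mid CN$, all $p_b$ are integers. They tend to infinity, and $p\le r$ because $\rho>1/K$. The vector $x$ has moved by $O(N^{-1/2})$, so
$$\ln W(x)\ge\Psi(r)-O(\sqrt N\ln N).$$

A bipartite configuration model with bounded degrees, whose number of edges tends to infinity, has no multiple edge with probability bounded away from zero [14]. This applies independently to each size $b$ in a random wiring.

Two given classes, of sizes $b$ and $b'$ with $p_b\ge p_{b'}$, occupy the same $K$ columns with probability $O(p_b^{-K})$. The sum over all pairs is $O(\sum_bp_b^{2-K})=o(1)$. A fraction of the wirings bounded away from zero is therefore proper, and each proper wiring gives rank at most $p\le r$. Thus
$$\ln N_A(r)\ge\Psi(r)-O(\sqrt N\ln N).$$

This proves (6). Since $\varepsilon<1/2$, it also shows that the first two groups form a fraction at most $\exp(-n_0)$ of the total for large $N$, which proves (7). $\square$
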